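# The sampling threshold for low-noise multi-reference alignment in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a periodic signal with $K$ Fourier coefficients of magnitudes $\asymp k^{-\beta}$, where $0\le\beta<1/2$. Dou, Fan and Zhou showed that it can be estimated from $N$ randomly rotated copies in white noise at the rate $K\sigma^2/N$, once the signal-to-noise ratio $\lambda=K^{1-2\beta}/\sigma^2$ exceeds a multiple of $\log K$. We ask how far this extends when each copy is seen at only $n$ points, with the same total signal-to-noise ratio. For $\log^2K\lesssim\lambda\le K^{3/2}$ and $N\ge K^6$, the threshold is $n_*=K/\lambda^{1/3}$, up to a factor $\log^3K$. Below it, every non-adaptive design has minimax risk larger by a factor at least of order $(n_*/n)^{3/4}$. With $n\gtrsim n_*\log^3K$ uniformly random points, a bias-corrected alignment estimator attains the white-noise rate on the whole class. Under the same conditions on $\lambda$ and $N$, order $\log^2K$ random points suffice for signals with typical Fourier phases.

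## 1 Introduction

In continuous multi-reference alignment (MRA), one observes $N$ noisy copies of an unknown function on the circle. Each copy is turned through its own unobserved uniform angle, and the goal is to recover the function up to rotation. The model is a standard test case for reconstruction problems such as cryo-electron microscopy.

Dou, Fan and Zhou (2022), henceforth DFZ, found how its minimax risk depends on the dimension. Their class $\Theta_\beta$ consists of signals with $K$ frequencies and Fourier magnitudes $r_k\asymp k^{-\beta}$, for $\beta\in[0,1/2)$. Each copy is observed in continuous white noise of level $\sigma$. Writing

$$\lambda=K^{1-2\beta}/\sigma^2$$

for the signal-to-noise ratio of one copy, their Theorem 2.2 gives the squared-error rate $K\sigma^2/N$ when $\lambda\gtrsim\log K$ and $N$ is large enough. In this low-noise regime the unknown rotations cost at most a constant factor.

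DFZ mention in their Section 2 that the curves could instead be observed at finitely many fixed or random points, and they set that model aside. We study it here. Each curve is observed at $n$ points with noise variance $\tau^2=n\sigma^2$, which keeps $\lambda$ unchanged.

Two benchmarks are far apart. With $n\ge2K+1$ equispaced points, the model is equivalent to that of DFZ. With known rotations and uniformly random points, it is a regression problem in which only the product $Nn$ matters, so one point per curve is enough. The answer for unknown rotations lies between them.

**Theorem (Informal).** *Let $\beta\in[0,1/2)$, $\log^2K\lesssim\lambda\le K^{3/2}$ and $N\ge K^6$. Set*

$$n_*=K\lambda^{-1/3}=(K^{1+\beta}\sigma)^{2/3}.$$

*(a) For every non-adaptive choice of the points, the minimax risk over $\Theta_\beta$ is at least of order*

$$\frac{K\sigma^2}{N}\max\Big\{1,\Big(\frac{n_*}{n}\Big)^{3/4}\Big\}.$$

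*(b) For $n\gtrsim n_*\log^3K$ independent uniform points, it is of order $K\sigma^2/N$.*

Theorems 2.1 and 2.2 give the exact statements. As an example, suppose that signal and noise have comparable power at each point, so that $\tau^2=K^{1-2\beta}$ and $\lambda=n$. The white-noise theory suggests that order $\log K$ points per curve give the optimal rate. The true number is $K^{3/4}$, up to logarithms.

The Fourier phases account for the difference. They do not affect the difficulty of the white-noise problem, because changing them commutes with rotations and preserves the noise. Under point sampling they determine how concentrated the signal is. If its peak power is at most $\kappa$ times its average power, we show in the same range of $\lambda$ and $N$ that order $\kappa\log K$ random points suffice. Typical phases have $\kappa\lesssim\log K$. For $\beta=0$ and $\kappa$ above a constant, the threshold over this smaller class is $\min(\kappa,n_*)$, up to logarithms.

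The exponent $1/3$ can be read from the Dirichlet kernel, which after centering lies in $\Theta_0$. Its central peak has width $1/K$, and a design with $n\ll K$ usually misses it. The design can still see the ringing around the peak, which behaves like $\sin(Kt)/t$. A rotation by $2\pi/K$ reproduces this oscillation and changes the kernel by only $O(1/(Kt^2))$. The change exceeds $\tau$ only within an arc of length $O((K\tau)^{-1/2})$. Thus $n\gtrsim\sqrt{K\tau}$ points are needed to detect the rotation, and this condition is $n\gtrsim n_*$.

The lower bound converts this difficulty of alignment into a loss of Fisher information about the signal. The upper bound rests on an inequality showing that no signal in $\Theta_\beta$ is harder to align, apart from logarithms. The jump of the spectrum at frequency $K$ forces enough ringing, whatever the phases.

We do not determine the exact risk below the threshold, and we do not treat high noise. The requirement $N\ge K^6$ has not been optimized and is stronger than the one in DFZ.

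### 1.1 Further related literature

Rates for MRA in fixed dimension are due to Perry et al. (2019) and Bandeira, Niles-Weed and Rigollet (2020). Romanov, Bendory and Ordentlich (2021) located the low-noise threshold for high-dimensional discrete MRA with a Gaussian signal. They also gave lower bounds when only some coordinates are observed, and conjectured that the same threshold in total signal-to-noise ratio then applies. Our results show that total signal-to-noise ratio does not govern the minimax problem over $\Theta_\beta$.

Bendory et al. (2020) studied MRA on a coarse regular grid, focusing on identifiability of generic signals from third moments at high noise. Bigot and Gendre (2013) obtained minimax rates for shifted, discretely sampled curves in Sobolev balls. Arias-Castro and Zheng (2020) studied shift estimation from point samples of a known template. Without rotations, a transition in the number of points per curve appears in Cai and Yuan (2011). We know of no earlier result that determines the sampling threshold for the low-noise rate.

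Several of our tools are borrowed. Bounding a polynomial on the circle by moving into the disc is familiar from Littlewood-type problems (Borwein and Erdélyi, 1997). Bigot and Gendre use separate points of each curve for aligning and for averaging. Our bias correction is a form of indirect inference (Gouriéroux, Monfort and Renault, 1993), and our pilot estimate uses the bispectrum stability lemma of DFZ.

### 1.2 Outline

Section 2 states the model and results. Section 3 bounds how well point samples separate a signal from its rotations. Section 4 constructs the estimator, and Section 5 proves the lower bounds. The appendices contain the remaining proofs.

### 1.3 Notation

The uniform probability measure on the circle is $\mu$. Angles are represented in $[-\pi,\pi)$, so $|t|$ is the circular distance from $t$ to zero. We regard $\mathbb C^K$ as a real Euclidean space with norm $\|\cdot\|$, and write $a\wedge b=\min(a,b)$. Positive constants $C,c$ may change between occurrences. They depend only on the class parameters $\beta,\underline c,\bar c$ introduced below, unless stated otherwise.

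## 2 Model and main results

Let $K\ge2$. For $\theta\in\mathbb C^K$ with $\theta_k=r_ke^{i\phi_k}$, put

$$f_\theta(t)=\sqrt2\,\operatorname{Re}\sum_{k=1}^K\theta_ke^{-ikt},\qquad g(\alpha)\theta=(e^{ik\alpha}\theta_k)_{k=1}^K.$$

Then $\int f_\theta^2\,d\mu=\|\theta\|^2$ and $f_{g(\alpha)\theta}(t)=f_\theta(t-\alpha)$. We observe points $t_j^{(m)}$ and values

$$y_j^{(m)}=f_{\theta^*}\big(t_j^{(m)}-\alpha^{(m)}\big)+\tau\varepsilon_j^{(m)},\qquad j\le n,\quad m\le N,\qquad \tau=\sigma\sqrt n. \tag{1}$$

The rotations $\alpha^{(m)}\sim\mu$ and errors $\varepsilon_j^{(m)}\sim\mathcal N(0,1)$ are independent, and $\sigma$ is known.

A *design* is a deterministic or random array $(t_j^{(m)})$ that is independent of the rotations and errors, and whose law does not involve $\theta^*$. In the *uniform design*, all points are independent with law $\mu$. For $n\ge2K+1$ equispaced points, the statistics $\sqrt2\,n^{-1}\sum_jy_je^{ikt_j}$, $k\le K$, are sufficient and follow exactly the sequence model of DFZ.

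Fix $\beta\in[0,1/2)$ and $0<\underline c<\bar c$. For $1\le\kappa\le2K$, define

$$\Theta_\beta=\{\theta:\underline c\,k^{-\beta}\le r_k\le\bar c\,k^{-\beta}\text{ for all }k\},\qquad \Theta_\beta(\kappa)=\{\theta\in\Theta_\beta:\|f_\theta\|_\infty^2\le\kappa\|\theta\|^2\}.$$

By Cauchy–Schwarz, $\Theta_\beta(2K)=\Theta_\beta$. The loss and minimax risk are

$$L(\hat\theta,\theta)=\min_\alpha\|\hat\theta-g(\alpha)\theta\|^2,\qquad \mathcal R(\Theta)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\mathbb E_{\theta^*}L(\hat\theta,\theta^*).$$

Recall that $\lambda=K^{1-2\beta}/\sigma^2$ and $n_*=K\lambda^{-1/3}$.

**Theorem 2.1 (Lower bound for every design).** *There are $C_0,c>0$, depending only on $\beta,\underline c,\bar c$, such that the following hold for every design whenever $\lambda\ge1$ and $N\ge C_0K^3$.*

*(a) For the full class,*

$$\mathcal R(\Theta_\beta)\ge c\,\frac{K\sigma^2}{N}\max\Big\{1,\Big(\frac{n_*}{n}\Big)^{3/4}\Big\}.$$

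*(b) If $\beta=0$ and $C_0\le\kappa\le2K$, the same bound holds for $\mathcal R(\Theta_0(\kappa))$ with $n_*$ replaced by $\kappa\wedge n_*$.*

**Theorem 2.2 (Upper bound for the uniform design).** *Fix $\gamma>0$. There is $C_0>0$, depending only on $\beta,\underline c,\bar c,\gamma$, such that if*

$$C_0\log^2K\le\lambda\le K^{3/2},\qquad N\ge K^6,\qquad n\ge C_0\min\{n_*\log^3K,\ \kappa\log K\},$$

*then under the uniform design*

$$\mathcal R(\Theta_\beta(\kappa))\le(2+\gamma)\frac{K\sigma^2}{N}.$$

The quantity $2K\sigma^2/N$ is the mean squared error of averaging white-noise observations with known rotations. The choice $\kappa=2K$ gives the result for $\Theta_\beta$. For fixed magnitudes and independent uniform phases, the inequality of Salem and Zygmund (1954) gives $\|f_\theta\|_\infty^2\le C\|\theta\|^2\log K$ with probability at least $1-1/K$. Theorem 2.2 therefore applies to such signals once $n\gtrsim\log^2K$.

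## 3 Preliminaries

### 3.1 A truncated distance between rotations

Both theorems depend on the quantities

$$d_\alpha(t)=f_\theta(t-\alpha)-f_\theta(t),\qquad \delta_\theta(\alpha)=\int\Big(1\wedge\frac{d_\alpha^2}{\tau^2}\Big)d\mu .$$

Up to constants, $\delta_\theta(\alpha)$ is the squared Hellinger distance between one random point sample of $f_\theta$ and one of its rotation. We will often use

$$\|f_\theta\|_\infty\le\sqrt{2K}\,\|\theta\|,\qquad \|g(\alpha)\theta-\theta\|\le K|\alpha|\,\|\theta\|, \tag{2}$$

and the fact that $\|\theta\|^2\asymp K^{1-2\beta}=\lambda\sigma^2$ on $\Theta_\beta$.

**Lemma 3.1.** *For every integer $J\ge1$, angle $\alpha$ and complex number $z$ with $|z|=1$,*

$$\sum_{j=0}^J|z-e^{ij\alpha}|^2\ge cJ\big(|z-1|+(1\wedge J|\alpha|)\big)^2.$$

*Proof.* Let $S$ be the average of the summands, let $m$ be the average of $e^{ij\alpha}$, and put $x=1\wedge J|\alpha|$. Then

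$$S\ge1-|m|^2=\frac{1}{2(J+1)^2}\sum_{j,l=0}^J|e^{ij\alpha}-e^{il\alpha}|^2.$$

If $(J+1)|\alpha|\ge2\pi$, summing the geometric series gives $|m|\le1/2$. Otherwise, each term with $|j-l|\le(J+1)/2$ is at least $(2/\pi)^2(j-l)^2\alpha^2$. In both cases $S\ge cx^2$. Finally, $|z-1|\le|z-e^{ij\alpha}|+2x$ for every $j\le J$, so $|z-1|^2\le2S+8x^2\le CS$. ∎

### 3.2 Lower bounds for the truncated distance

The next lemma is the main step of the upper bound. It makes no assumption on the phases.

**Lemma 3.2.** *Let $\theta\in\Theta_\beta$ and $\lambda\le K^{3/2}$. For an integer $1\le J\le K/2$ and an angle $\alpha$, put $A=|e^{iK\alpha}-1|+(1\wedge J|\alpha|)$. Then*

$$n\,\delta_\theta(\alpha)\ge\frac{c}{\log K}\min\Big\{\frac nJ,\ \frac{\lambda JA^2}{K}\Big\}.$$

*Proof.* Write $d_\alpha(t)=\sum_{|k|\le K}a_ke^{-ikt}$, where $a_0=0$ and $|a_k|=r_{|k|}|e^{ik\alpha}-1|/\sqrt2$ for $k\ne0$. Set

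$$P(z)=\sum_{j=0}^{2K}a_{K-j}z^j,\qquad \rho=e^{-1/J}.$$

Then $|P(e^{it})|=|d_\alpha(t)|$. We estimate $P$ on the circle of radius $\rho$, where the top $J$ frequencies dominate. Parseval's identity and Lemma 3.1 with $z=e^{iK\alpha}$ give

$$\int|P(\rho e^{it})|^2\,d\mu(t)\ge cK^{-2\beta}\sum_{j=0}^J|e^{iK\alpha}-e^{ij\alpha}|^2\ge cK^{-2\beta}JA^2. \tag{3}$$

Since $|e^{iK\alpha}-e^{ij\alpha}|\le2A(1+j/J)$ for all $j\ge0$, we also have

$$|P(\rho e^{it})|\le CA\sum_{j\ne K}|K-j|^{-\beta}(1+j/J)e^{-j/J}\le CK^{-\beta}JA. \tag{4}$$

For the terms $j\le K/2$, the last step uses $|K-j|^{-\beta}\le CK^{-\beta}$. For the others it uses $(1+j/J)e^{-j/J}\le CJ/K$ and $\sum_{j\ne K}|K-j|^{-\beta}\le CK^{1-\beta}$.

The function $\log(1+|P|^2/\tau^2)$ has Laplacian $4\tau^2|P'|^2/(\tau^2+|P|^2)^2\ge0$. Its mean on the unit circle is therefore at least its mean on the circle of radius $\rho$. By (3), (4) and the inequality $\log(1+x)\ge x/(1+x)$,

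$$\int\log\Big(1+\frac{d_\alpha^2}{\tau^2}\Big)d\mu\ge\frac{cK^{-2\beta}JA^2}{\tau^2+CK^{-2\beta}J^2A^2}\ge c\min\Big\{\frac1J,\ \frac{K^{-2\beta}JA^2}{\tau^2}\Big\}.$$

By (2), $d_\alpha^2/\tau^2\le CK\lambda\le CK^{5/2}$. The left side is thus at most $C(\log K)\,\delta_\theta(\alpha)$. Multiply by $n$ and use $nK^{-2\beta}/\tau^2=\lambda/K$. ∎

**Lemma 3.3.** *If $\theta\in\Theta_\beta(\kappa)$, then $n\,\delta_\theta(\alpha)\ge c\min\{n/\kappa,\ \lambda(1\wedge K|\alpha|)^2\}$.*

*Proof.* Put $x=1\wedge K|\alpha|$. Lemma 3.1 with $z=1$ and $J=K$ gives $\int d_\alpha^2\,d\mu\ge cK^{1-2\beta}x^2$. Bernstein's inequality $\|f_\theta'\|_\infty\le K\|f_\theta\|_\infty$ gives $\|d_\alpha\|_\infty^2\le C\kappa K^{1-2\beta}x^2$. Now use $\delta_\theta(\alpha)\ge(\tau^2+\|d_\alpha\|_\infty^2)^{-1}\int d_\alpha^2\,d\mu$. ∎

## 4 Bias-corrected alignment estimator

Throughout this section the design is uniform. We prove a risk bound under a separation condition, and then verify the condition using Section 3.

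**Theorem 4.1.** *Fix $\gamma\in(0,1/10)$. There are $c_1\in(0,1)$ and $K_0$, depending only on $\beta,\underline c,\bar c,\gamma$, with the following property. Let $K\ge K_0$, $1\le\lambda\le K^{3/2}$ and $N\ge K^6$, and put*

$$\zeta^2=c_1\min\{\lambda^{-1/2},\ n/\lambda\}.$$

*If a compact set $\Theta\subseteq\Theta_\beta$ satisfies*

$$n\,\delta_\theta(\alpha)\ge200\gamma^{-1}\log K\qquad\text{for all }\theta\in\Theta\text{ and }|\alpha|\ge\zeta/K, \tag{5}$$

*then $\mathcal R(\Theta)\le(2+C\gamma)K\sigma^2/N$.*

The three lemmas below assume the hypotheses of this theorem. They are proved in Appendix A.

### 4.1 The procedure

**Pilot estimate.** Reserve $\lceil\gamma N\rceil$ curves for a rough estimate, with target accuracy $\eta=\sigma/(3\sqrt K)$.

**Lemma 4.2.** *There is an estimator $\tilde\theta\in\Theta$ based on these curves such that, for every $\theta^*\in\Theta$,*

$$\mathbb P[L(\tilde\theta,\theta^*)>\eta^2]\le CK^2\exp(-c\gamma N^{1/12}).$$

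From now on we condition on $\tilde\theta$. Let $u=(ik\tilde\theta_k)_k$ be the tangent vector to its orbit, and let $\Pi$ be the orthogonal projection onto $u^\perp$. Define the closed convex set

$$\mathcal S=\{\theta\in\mathbb C^K:\|\theta-\tilde\theta\|\le\eta,\ \theta-\tilde\theta\perp u\}.$$

**Alignment.** Split each remaining curve into its first $n_1=\lceil\gamma n\rceil$ points and its last $n_2=n-n_1$ points. Since $\delta_\theta\le1$, condition (5) implies $n\ge3$ and $n_2\ge(1-2\gamma)n$. Let $\hat\alpha$ minimize

$$\sum_{j\le n_1}\big(y_j-f_{\tilde\theta}(t_j-a)\big)^2$$

over $a$ in a grid of $K^3$ equispaced angles, with a fixed rule for ties. Let $\Delta=\alpha-\hat\alpha\in[-\pi,\pi)$ be the error. We write $\mathbb E_\theta$ for expectation over one curve generated from $\theta$.

**Lemma 4.3.** *For every $\theta\in\mathcal S$, we have $\mathbb E_\theta\Delta^4\le17(\zeta/K)^4$.*

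**Averaging and correction.** From the last $n_2$ points, compute $Z\in\mathbb C^K$ with

$$Z_k=\frac{\sqrt2}{n_2}\sum_{j>n_1}\big(y_j-f_{\tilde\theta}(t_j-\hat\alpha)\big)e^{ik(t_j-\hat\alpha)}.$$

Given $\alpha$ and the first $n_1$ observations, its mean is $g(\Delta)\theta-\tilde\theta$. Hence

$$\mathbb E_\theta Z=\theta-\tilde\theta+B(\theta),\qquad B_k(\theta)=\theta_k\big(\mathbb E_\theta e^{ik\Delta}-1\big). \tag{6}$$

The term $B(\theta)$ is the bias of aligning and averaging. As DFZ point out, this bias does not vanish as $N$ grows. However, $B$ is a known function, and it varies slowly apart from its component along $u$.

**Lemma 4.4.** *For all $\theta,\theta'\in\mathcal S$,*

$$\|\Pi(B(\theta)-B(\theta'))\|\le\gamma\|\theta-\theta'\|,\qquad \mathbb E_\theta\|Z\|^2\le(2+C\gamma)K\sigma^2.$$

Let $\bar Z$ be the average of $Z$ over the remaining curves, and let $\Pi_{\mathcal S}$ be the nearest-point projection onto $\mathcal S$. Since $\mathcal S$ is a ball in $\tilde\theta+u^\perp$, we have $\|\Pi_{\mathcal S}x-\Pi_{\mathcal S}x'\|\le\|\Pi(x-x')\|$. By Lemma 4.4 and the contraction mapping theorem, the equation

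$$\hat\theta=\Pi_{\mathcal S}\big(\tilde\theta+\bar Z-B(\hat\theta)\big) \tag{7}$$

has exactly one solution in $\mathcal S$. This solution is our estimator.

### 4.2 Proofs of Theorems 4.1 and 2.2

*Proof of Theorem 4.1.* Suppose first that $L(\tilde\theta,\theta^*)\le\eta^2$. Replace $\theta^*$ by its rotation nearest to $\tilde\theta$. This changes neither the loss nor the law of the remaining curves. The function $a\mapsto\|\theta^*-g(a)\tilde\theta\|^2$ is now minimized at zero, so $\theta^*-\tilde\theta\perp u$ and $\theta^*\in\mathcal S$. By (6),

$$\theta^*=\Pi_{\mathcal S}\big(\tilde\theta+\mathbb E_{\theta^*}Z-B(\theta^*)\big).$$

Comparing with (7) gives $\|\hat\theta-\theta^*\|\le\|\bar Z-\mathbb E_{\theta^*}Z\|+\gamma\|\hat\theta-\theta^*\|$. The conditional risk is therefore at most

$$\frac{\mathbb E_{\theta^*}\|Z\|^2}{(1-\gamma)^2(N-\lceil\gamma N\rceil)}\le(2+C\gamma)\frac{K\sigma^2}{N}.$$

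If the pilot fails, the loss is still at most $C\lambda\sigma^2$, because $\hat\theta\in\mathcal S$. By Lemma 4.2 and $\lambda K^2\le N$, this event contributes at most $CN\sigma^2\exp(-c\gamma N^{1/12})$. This is at most $\gamma\sigma^2/N$ when $K_0$ is large. ∎

*Proof of Theorem 2.2.* After reducing $\gamma$, it suffices to verify (5) for $\Theta=\Theta_\beta(\kappa)$. The assumption $C_0\log^2K\le K^{3/2}$ makes $K$ as large as needed when $C_0$ is large.

Suppose first that $n\ge(C_0/2)\kappa\log K$. For $|\alpha|\ge\zeta/K$, Lemma 3.3 gives

$$n\,\delta_\theta(\alpha)\ge cc_1\min\{n/\kappa,\sqrt\lambda\}\ge cc_1\min\{C_0/2,\sqrt{C_0}\}\log K.$$

This proves (5) for large $C_0$.

Otherwise $C_0n_*\log^3K\le n<C_0K\log K$, which forces $\lambda>\log^6K$. Take $J=\lceil C_2n_*\log K\rceil$ for a constant $C_2\ge1$. Then $J\le C_2K/\log K+1\le K/2$ for large $K$.

In Lemma 3.2 we have $A\ge\zeta/2$ if $\zeta/K\le|\alpha|\le1/K$, and $A\ge J/K$ if $|\alpha|>1/K$. Thus

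$$n\,\delta_\theta(\alpha)\ge\frac{c}{\log K}\min\Big\{\frac nJ,\ \frac{\lambda J^3}{K^3},\ \frac{c_1\sqrt\lambda\,J}{K},\ \frac{c_1nJ}{K}\Big\}.$$

Using $\lambda^{1/6}>\log K$ and $n_*\ge\sqrt K$, the four entries are at least

$$\frac{C_0}{2C_2}\log^2K,\qquad C_2^3\log^3K,\qquad c_1C_2\log^2K,\qquad c_1C_2\log^4K,$$

respectively. Choosing first $C_2$ and then $C_0$ large proves (5). ∎

## 5 Minimax lower bounds

Put $h=2\pi/K$ and $\mathcal M=\{k:K/4\le k\le3K/4\}$, so that $|\mathcal M|\ge K/3$. We show that if one curve can rarely detect a rotation by $h$, then it carries little information about the magnitudes $r_k$ for $k\in\mathcal M$.

### 5.1 An upper bound for the Fisher information

**Lemma 5.1.** *Fix any points $t_1,\dots,t_n$, any $\theta\in\mathbb C^K$ and any $k\in\mathcal M$. The Fisher information about $r_k$ in one curve satisfies*

$$I_k(\theta)\le\frac{10}{\sigma^2}\big(1\wedge n\,\delta_\theta(h)\big).$$

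*Proof.* Let $\varphi_\alpha$ be the density of $y\in\mathbb R^n$ given the rotation $\alpha$, and let $\bar\varphi=\int\varphi_\alpha\,d\mu(\alpha)$. Define

$$z_\alpha=\Big(\frac{y_j-f_\theta(t_j-\alpha)}{\tau}\Big)_j,\qquad v=(e^{ikt_j})_j,\qquad W_\alpha=(v^\top z_\alpha)\,\varphi_\alpha.$$

Differentiation gives

$$\partial_{r_k}\bar\varphi=\frac{\sqrt2}{\tau}\operatorname{Re}\Big[e^{-i\phi_k}\int e^{-ik\alpha}W_\alpha\,d\mu(\alpha)\Big].$$

Translation invariance of $\mu$ gives

$$(e^{ikh}-1)\int e^{-ik\alpha}W_\alpha\,d\mu=\int e^{-ik\alpha}(W_{\alpha+h}-W_\alpha)\,d\mu,$$

and $|e^{ikh}-1|^2\ge2$ for $k\in\mathcal M$. Apply Cauchy–Schwarz with the weight $\varphi_\alpha+\varphi_{\alpha+h}$, whose integral in $\alpha$ is $2\bar\varphi$. We obtain

$$I_k(\theta)=\int\frac{(\partial_{r_k}\bar\varphi)^2}{\bar\varphi}\,dy\le\frac{2}{\tau^2}\int Q_\alpha\,d\mu(\alpha),\qquad Q_\alpha=\int\frac{|W_{\alpha+h}-W_\alpha|^2}{\varphi_\alpha+\varphi_{\alpha+h}}\,dy. \tag{8}$$

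Since $\int|W_\alpha|^2/\varphi_\alpha\,dy=n$, we always have $Q_\alpha\le4n$. For a second bound, let $b=(d_h(t_j-\alpha)/\tau)_j$ and drop $\varphi_{\alpha+h}$ from the denominator. With $z\sim\mathcal N(0,I_n)$, a Gaussian calculation gives

$$Q_\alpha\le\mathbb E\Big|v^\top(z-b)\,e^{b^\top z-\|b\|^2/2}-v^\top z\Big|^2=e^{\|b\|^2}\big(n+|v^\top b|^2\big)-n.$$

This is at most $5n\|b\|^2$ when $\|b\|\le1$. Hence $Q_\alpha\le5n(1\wedge\|b\|^2)$.

Finally, $1\wedge\|b\|^2\le\sum_j(1\wedge b_j^2)$. Each summand has mean $\delta_\theta(h)$ over $\alpha$, wherever $t_j$ lies. Substituting into (8) proves the lemma. ∎

**Lemma 5.2.** *Suppose that $\theta^0\in\mathbb C^K$ and $p\in(0,1]$ satisfy $1\wedge n\,\delta_{\theta^0}(h)\le C_1p$. Suppose also that $N\ge K/p^2$, and that $a=\sigma/\sqrt{Np}$ is less than $|\theta_k^0|$ for all $k\in\mathcal M$. Let $\mathcal H$ consist of the vectors obtained from $\theta^0$ by changing each magnitude $r_k$, $k\in\mathcal M$, by at most $a$. Then, for every design,*

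$$\mathcal R(\mathcal H)\ge\frac{cK\sigma^2}{Np},$$

*where $c>0$ depends only on $C_1$.*

*Proof.* The inequality $1\wedge(x+y)^2\le2(1\wedge x^2)+2y^2$ gives, for $\theta\in\mathcal H$,

$$n\,\delta_\theta(h)\le2n\,\delta_{\theta^0}(h)+\frac{8\|\theta-\theta^0\|^2}{\sigma^2}\le2n\,\delta_{\theta^0}(h)+8p.$$

By Lemma 5.1, the information about $r_k$ in all $N$ curves, conditional on the design, is at most $I=10(2C_1+8)Np/\sigma^2$ throughout $\mathcal H$.

Give the changes in magnitude independent priors with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter below by the reciprocal of the sum of the average model information and the prior information. Applied conditionally on the design and the other magnitudes, it gives

$$\mathbb E\big(|\hat\theta_k|-r_k\big)^2\ge\frac1{I+\pi^2/a^2}\ge\frac{c\sigma^2}{Np}\qquad(k\in\mathcal M)$$

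for every estimator. Sum over $\mathcal M$ and use $L(\hat\theta,\theta)\ge\sum_k(|\hat\theta_k|-r_k)^2$. ∎

### 5.2 Signals that are hard to align

For $\beta=0$ we use the Dirichlet kernel. For $\beta>0$, the natural choice $\theta_k=k^{-\beta}$ has a cusp shaped like $|t|^{\beta-1}$, whose slope helps to reveal small rotations. We replace the cusp by a staircase with geometrically spaced steps. To limit the peak height, we use a chirp. The following bounds are proved in Appendix B.

**Lemma 5.3.** *Put $r=(\underline c+\bar c)/2$ and $d=(\bar c-\underline c)/4$.*

*(a) There is $\theta^0\in\mathbb R^K$ with $|k^\beta\theta_k^0-r|\le d$ for all $k$, and*

$$\delta_{\theta^0}(h)\le C(K^{1+\beta}\tau)^{-1/2}.$$

*(b) For $1\le q\le K$, the signal $\theta_k^0=re^{ik^2/(qK)}$ satisfies*

$$\|f_{\theta^0}\|_\infty^2\le CqK,\qquad \delta_{\theta^0}(h)\le C/q+C(K\tau)^{-1/2}.$$

*Proof of Theorem 2.1.* Since $\tau=\sigma\sqrt n$,

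$$n\,(K^{1+\beta}\tau)^{-1/2}=(n/n_*)^{3/4}.$$

For (a), take $\theta^0$ from Lemma 5.3(a) and $p=1\wedge(n/n_*)^{3/4}$. As $\lambda\ge1$, we have $p\ge1/K$. The assumption $N\ge C_0K^3$ then gives

$$N\ge K/p^2,\qquad a^2\le K^{-1-2\beta}/C_0. \tag{9}$$

For large $C_0$ we get $a\le dK^{-\beta}$, so $\mathcal H\subseteq\Theta_\beta$. Lemma 5.2 proves (a).

For (b), take $\theta^0$ from Lemma 5.3(b) and $p=1\wedge(n/(\kappa\wedge n_*))^{3/4}$. Again (9) holds and $\mathcal H\subseteq\Theta_0$. Every $\theta\in\mathcal H$ satisfies

$$\|f_\theta\|_\infty\le C\sqrt{qK}+\sqrt2Ka\le\sqrt{C_3q}\,\|\theta\|$$

for a constant $C_3\ge2$. Choose $C_0\ge C_3$ and $q=\kappa/C_3\in[1,K]$. Then $\mathcal H\subseteq\Theta_0(\kappa)$ and $1\wedge n\,\delta_{\theta^0}(h)\le Cp$. Lemma 5.2 proves (b). ∎

**Remark 5.4.** DFZ also prove their low-noise upper bound under their weaker Assumption 5.1, that any half of the frequencies carries a fixed fraction of the energy. Under that assumption alone, the Nyquist sampling rate cannot be reduced by any power of $K$.

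To see this, let $\chi:\mathbb R\to[0,1]$ be smooth, even, equal to one on $[-0.9,0.9]$ and zero outside $[-1,1]$. For large $K$, the signal $\theta_k^0=\chi(k/K)$ and its small perturbations satisfy the assumption. Repeated summation by parts gives $|d_h(t)|\le C_mK(1+K|t|)^{-m}$ for every integer $m\ge2$. Hence $\delta_{\theta^0}(h)\le C_mK^{-1}(K/\tau)^{1/m}$.

Fix $s\in(0,1)$ and suppose that $\sigma\ge1$ and $n\le K^{1-s}$. Taking $m\ge2/s$, Lemma 5.2 applies with $p=K^{-s/2}$. For all large $N$, the minimax risk is at least $c_sK^{s/2}\cdot K\sigma^2/N$. The sharp spectral edge used in Lemma 3.2 is therefore essential.

## A Proofs for the alignment estimator

*Proof of Lemma 4.2.* From each reserved curve take three disjoint groups $G_1,G_2,G_3$ of $n'=\lfloor n/3\rfloor$ points, and set

$$X_k^{(s)}=\frac{\sqrt2}{n'}\sum_{j\in G_s}y_je^{ikt_j}.$$

Given $\alpha$, the three vectors are independent with mean $g(\alpha)\theta^*$. Since $\lambda\ge1$,

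$$\mathbb E\big[|X_k^{(s)}|^2\mid\alpha\big]\le r_k^2+\frac{2(\|\theta^*\|^2+\tau^2)}{n'}\le CK^{1-2\beta}.$$

Let $\Psi(\theta)$ list the real and imaginary parts of the invariants

$$K^{2\beta}|\theta_k|^2\quad(k\le K),\qquad K^{3\beta}\theta_{k+l}\overline{\theta_k\theta_l}\quad(k+l\le K).$$

Each invariant has modulus at least $c$ on $\Theta_\beta$. The variables $K^{2\beta}X_k^{(1)}\overline{X_k^{(2)}}$ and $K^{3\beta}X_{k+l}^{(1)}\overline{X_k^{(2)}X_l^{(3)}}$ estimate them without bias, with variances at most $CK^3$.

From $N_1$ independent copies of a real variable with variance at most $V$, a median-of-means estimator attains error at most $\xi$ except with probability $C\exp(-cN_1\xi^2/V)$ (Lugosi and Mendelson, 2019). Apply it to each coordinate to obtain $\hat\Psi$. Let $\tilde\theta$ be a measurable minimizer of $\|\hat\Psi-\Psi(\theta)\|_\infty$ over $\Theta$. Except with probability $CK^2\exp(-c\gamma N\xi^2/K^3)$,

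$$\|\Psi(\tilde\theta)-\Psi(\theta^*)\|_\infty\le2\xi.$$

For small $\xi$, the magnitudes of $\tilde\theta$ then have relative error at most $C\xi$. Its bispectral phases $\phi_{k+l}-\phi_k-\phi_l$ have circular error at most $C\xi$.

We now use Lemma 4.9 of DFZ. It says that if the bispectral phases of two phase vectors differ by at most $x\in(0,\pi/3)$ for all $k+l\le K$, then after a rotation their individual phases differ by at most $x$. It follows that $L(\tilde\theta,\theta^*)\le C\xi^2\lambda\sigma^2$. This is at most $\eta^2$ for $\xi^2=c/(\lambda K)$ with $c$ small. The stated probability bound follows because $\lambda K^4\le K^{11/2}\le N^{11/12}$. ∎

*Proof of Lemma 4.3.* Condition on $\alpha$, and let $\alpha_0$ be a nearest grid point. Let $P$ be the conditional law of the first $n_1$ observations under $\theta$. Let $P_0$ be their law for the signal $\tilde\theta$ and rotation $\alpha_0$. By (2), for large $K$,

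$$\|f_\theta(\cdot-\alpha)-f_{\tilde\theta}(\cdot-\alpha_0)\|_\infty\le\sqrt{2K}\big(\eta+\pi K^{-2}\|\tilde\theta\|\big)\le\sigma.$$

Consequently $\mathbb E_{P_0}(dP/dP_0)^2\le\exp(n_1\sigma^2/\tau^2)\le e$. Thus $P(E)\le\sqrt{eP_0(E)}$ for every event $E$.

Consider a grid point $\alpha_1$ at distance at least $\zeta/K$ from $\alpha_0$. It can be selected only if its likelihood is at least that of $\alpha_0$. Markov's inequality for the square root of the likelihood ratio gives

$$P_0(\hat\alpha=\alpha_1)\le\Big(\int\exp\Big[-\frac{(f_{\tilde\theta}(t-\alpha_1)-f_{\tilde\theta}(t-\alpha_0))^2}{8\tau^2}\Big]d\mu(t)\Big)^{n_1}\le e^{-n_1\delta_{\tilde\theta}(\alpha_1-\alpha_0)/9}\le K^{-22}.$$

Here we used $1-e^{-x/8}\ge(1\wedge x)/9$ and (5).

Since $\zeta^2\ge c_1K^{-3/2}$, we have $|\alpha-\alpha_0|\le\zeta/K$ for large $K$. A union bound over the grid and the change of measure now give $P(|\Delta|>2\zeta/K)\le2K^{-9}$. Therefore

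$$\mathbb E_\theta\Delta^4\le16(\zeta/K)^4+2\pi^4K^{-9}.$$

As $(\zeta/K)^4\ge c_1^2K^{-7}$, this proves the lemma for large $K$. ∎

*Proof of Lemma 4.4.* Consider the joint law of $\alpha$ and the first $n_1$ observations. Its Kullback–Leibler divergence between $\theta$ and $\theta'$ is

$$\frac{n_1\|\theta-\theta'\|^2}{2\tau^2}\le\frac{\|\theta-\theta'\|^2}{2\sigma^2}.$$

The divergence bounds the squared $L^2$ distance between the square roots of the two densities. Also, $\Delta$ is the same function of these variables under both laws. By Cauchy–Schwarz, every bounded function $F$ therefore satisfies

$$|(\mathbb E_\theta-\mathbb E_{\theta'})F(\Delta)|\le\big(\mathbb E_\theta|F(\Delta)|^2+\mathbb E_{\theta'}|F(\Delta)|^2\big)^{1/2}\frac{\|\theta-\theta'\|}{\sigma}. \tag{10}$$

Write $e^{ik\Delta}=1+ik\Delta+F_k(\Delta)$, where $|F_k(\Delta)|\le K^2\Delta^2/2$. With $m=(\mathbb E_\theta-\mathbb E_{\theta'})\Delta$,

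$$B_k(\theta)-B_k(\theta')=m\,u_k+(\theta_k-\theta_k')(\mathbb E_\theta e^{ik\Delta}-1)+ikm(\theta_k'-\tilde\theta_k)+\theta_k'(\mathbb E_\theta-\mathbb E_{\theta'})F_k(\Delta).$$

The projection $\Pi$ removes the first term. By Lemma 4.3 and (10), the other three vectors have norms at most $\|\theta-\theta'\|$ times

$$C\zeta,\qquad C\zeta\eta/\sigma,\qquad C\zeta^2\|\theta'\|/\sigma\le C\zeta^2\sqrt\lambda,$$

respectively. These factors sum to at most $C\sqrt{c_1}$, which is at most $\gamma$ for small $c_1$. This proves the first claim.

For the second, put $D=\|g(\Delta)\theta-\tilde\theta\|^2$. Given $\alpha$ and the first $n_1$ observations, $Z$ is an average of $n_2$ independent vectors. Each has mean $g(\Delta)\theta-\tilde\theta$ and expected squared norm $2K(\tau^2+D)$. Hence

$$\mathbb E_\theta\|Z\|^2\le\mathbb E_\theta D+\frac{2K(\tau^2+\mathbb E_\theta D)}{n_2}.$$

By (2) and Lemma 4.3, for small $c_1$ and large $K$,

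$$\mathbb E_\theta D\le2\eta^2+C\zeta^2\lambda\sigma^2\le\frac{\sigma^2}{K}+Cc_1\sigma^2(\sqrt\lambda\wedge n)\le\gamma\sigma^2(K\wedge n).$$

Since $\tau^2=n\sigma^2$ and $n_2\ge(1-2\gamma)n$, the second claim follows. ∎

## B Proofs for the lower bound constructions

*Proof of Lemma 5.3(a).* Define

$$D_K(x)=1+2\sum_{k=1}^K\cos kx=\cot(x/2)\sin Kx+\cos Kx,\qquad \Lambda(t)=\int_{t-h}^tD_K(x)\,dx.$$

Let $w(t)=(1+K|t|)^{-2}$, viewed as a function on the circle. We claim that

$$|\Lambda(t)|\le Cw(t),\qquad |\Lambda'(t)|=|D_K(t)-D_K(t-h)|\le CKw(t). \tag{11}$$

For $|t|\le2h$, this follows from $|D_K|\le2K+1$. For $|t|>2h$, the function $\cot(x/2)$ varies by at most $Ch/|t|^2$ on $[t-h,t]$. Both $\sin Kx$ and $\cos Kx$ have period $h$ and mean zero, which gives (11).

We will construct $\theta^0$ whose difference function satisfies

$$|d_h(t)|\le\sum_lA_l\,w(t-x_l),\qquad \sum_l\sqrt{A_l}\le CK^{(1-\beta)/2}, \tag{12}$$

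for some centers $x_l$ and weights $A_l\ge0$. This suffices, because $1\wedge x^2\le1\wedge|x|$ gives

$$\delta_{\theta^0}(h)\le\sum_l\int\Big(1\wedge\frac{A_l}{\tau K^2t^2}\Big)d\mu(t)\le\frac{C}{K\sqrt\tau}\sum_l\sqrt{A_l}\le C(K^{1+\beta}\tau)^{-1/2}.$$

If $\beta=0$, take $\theta_k^0=r$. Then $d_h=-r\Lambda'/\sqrt2$, and (12) holds with one term.

If $\beta>0$, let $\omega(x)=e^{(\beta-1)x}\sin(e^x)$. This function is continuous and bounded in absolute value by $e^{-\beta|x|}$. Its integral

$$I_\beta=\int_0^\infty s^{\beta-2}\sin s\,ds$$

is positive, since $s^{\beta-2}$ is decreasing. As $\nu\to0$, the Riemann sums $\nu\sum_{j\in\mathbb Z}\omega(x+j\nu)$ converge to $I_\beta$ uniformly in $x$. Put $s_j=e^{j\nu}$ and

$$\theta_k^0=\frac{r\nu}{I_\beta}\sum_{j\in\mathbb Z}s_j^{\beta-1}\frac{\sin ks_j}{k}=rk^{-\beta}\,\frac{\nu}{I_\beta}\sum_{j\in\mathbb Z}\omega(\log k+j\nu).$$

We fix $\nu$ small enough, depending only on $\beta,\underline c,\bar c$, that $|k^\beta\theta_k^0-r|\le d$ for all $k$.

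The identity $\sum_{k=1}^Kk^{-1}\sin(ks)\cos(kt)=\frac14\int_{t-s}^{t+s}(D_K(x)-1)\,dx$ gives

$$d_h(t)=-\frac{\sqrt2\,r\nu}{4I_\beta}\sum_{j\in\mathbb Z}s_j^{\beta-1}\big[\Lambda(t+s_j)-\Lambda(t-s_j)\big].$$

For $s_j\le1/K$, the derivative bound in (11) bounds the $j$th term by $CKs_j^\beta w(t)$. These terms sum to at most $CK^{1-\beta}w(t)$.

For $s_j>1/K$, the $j$th term is at most $Cs_j^{\beta-1}[w(t+s_j)+w(t-s_j)]$. The geometric series $\sum_{s_j>1/K}s_j^{(\beta-1)/2}$ is at most $CK^{(1-\beta)/2}$. This proves (12). ∎

*Proof of Lemma 5.3(b).* Put $\psi(k)=k^2/(qK)-kt$. For a phase with constant second derivative $s>0$, van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.2) states that

$$\Big|\sum_{k=1}^Ke^{i\psi(k)}\Big|\le C\big(Ks^{1/2}+s^{-1/2}\big).$$

Here $s=2/(qK)$, so $\|f_{\theta^0}\|_\infty\le C\sqrt{qK}$.

Next suppose that $6/q\le|t|\le\pi$. For $0\le k\le K$, put

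$$b_k=e^{ikh}-1,\qquad U_k=\big(e^{i(\psi(k+1)-\psi(k))}-1\big)^{-1}.$$

The increment $\psi(k+1)-\psi(k)=(2k+1)/(qK)-t$ stays at distance at least $|t|/2$ from $2\pi\mathbb Z$. For $j=0,1,2$, the $j$th differences of $U_k$ are therefore at most $C(qK)^{-j}|t|^{-j-1}\le CK^{-j}/|t|$. Those of $b_k$ are at most $CK^{-j}$.

We have $e^{i\psi(k)}=U_k(e^{i\psi(k+1)}-e^{i\psi(k)})$ and $b_0=b_K=0$. Summation by parts gives

$$\sum_{k=0}^Kb_ke^{i\psi(k)}=-\sum_{k=1}^KV_ke^{i\psi(k)},\qquad V_k=b_kU_k-b_{k-1}U_{k-1}.$$

The sequence $V_kU_k$ is bounded by $C/(Kt^2)$, and its first differences by $C/(K^2t^2)$. A second summation by parts gives $|d_h(t)|\le C/(Kt^2)$. The excluded arc $|t|<6/q$ has measure at most $C/q$, so

$$\delta_{\theta^0}(h)\le\frac Cq+\int\Big(1\wedge\frac{C}{K\tau t^2}\Big)d\mu(t)\le\frac Cq+\frac{C}{\sqrt{K\tau}}.\qquad∎$$

## References

- E. Arias-Castro and L. Zheng (2020). Template matching and change point detection by M-estimation. arXiv:2009.04072.
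- A. S. Bandeira, J. Niles-Weed and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.
- T. Bendory, A. Jaffe, W. Leeb, N. Sharon and A. Singer (2020). Super-resolution multi-reference alignment. arXiv:2006.15354.
- J. Bigot and X. Gendre (2013). Minimax properties of Fréchet means of discretely sampled curves. *Annals of Statistics* 41.
- P. Borwein and T. Erdélyi (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal* 46.
- T. T. Cai and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39.
- Z. Dou, Z. Fan and H. Zhou (2022). Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
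- C. Gouriéroux, A. Monfort and E. Renault (1993). Indirect inference. *Journal of Applied Econometrics* 8.
- S. W. Graham and G. Kolesnik (1991). *Van der Corput's Method of Exponential Sums*. Cambridge University Press.
- G. Lugosi and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19.
- A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer (2019). The sample complexity of multireference alignment. *SIAM Journal on Mathematics of Data Science* 1.
- E. Romanov, T. Bendory and O. Ordentlich (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science* 3.
- R. Salem and A. Zygmund (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica* 91.
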